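# Limits of Interaction Range Inference for Mobile Robotic Networks under Bounded Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference robot can probe a formation by triggering the obstacle avoidance of its members. Li, He, Cai and Guan use such excitations to bound the unknown interaction range from below. We determine how far that bound can be raised. We consider a first-order linear formation of $n$ robots that starts in its steady pattern. Its links are preset, its link weights and self-weights are bounded below, and its leader cannot be disturbed. One follower per step receives a push of size at most $U$.

No method can certify a range beyond the greatest length to which the pushes can stretch a link. If the followers are weight-balanced, the largest stretch over all formations and push sequences is $\Theta(U\sqrt n\log n)$. Any sequence on a single target gives only $O(Un^{8/17})$, and one sustained push gives $O(U)$. If the followers interact symmetrically, the largest stretch is $\Theta(U\log^{3/2}n)$. Both sharp orders are attained by explicit planar formations, using pushes designed with knowledge of the weights and targets that move at bounded speed.

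## I. Introduction

Two robots of a mobile robotic network (MRN) can use each other's states only within an interaction range $R_c$. This range tells an outside observer which hidden robots may influence the visible ones. It tells an attacker how far a link must be stretched before it fails.

Li, He, Cai and Guan [1] infer the local topology of an MRN without knowing $R_c$. Their inference robot approaches a target, triggers its obstacle avoidance, and records which robots react. The largest distance seen between the target and an inferred out-neighbor is taken as a lower bound $R_c^{lb}$, and the observation range $R_f$ serves as the upper bound. A regression test then selects a working radius in between.

This leaves open whether a better excitation could close the interval $[R_c^{lb},R_f]$. The inference robot could vary its pushes, move among targets, and time the resulting disturbances so that they reach one link together. The spectral gap bounds the effect of such a strategy by $O(n^2)$ times the push size in the classes studied here. The true orders are much smaller. We obtain the following results under Assumptions 1 and 2.

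- We give an exact threshold $R^*$ above which all values of $R_c$ produce identical observations. Its excess over the steady link lengths is governed by a *stretch gain*.
- For weight-balanced followers, the worst-case gain is $\Theta(\sqrt n\log n)$. A two-lane convoy attains it.
- In the same class, the gain from a fixed target, as used in the excitation stage of [1], is $O(n^{8/17})$. Changing targets therefore improves the worst-case stretch by a polynomial factor.
- For symmetric interactions, the worst-case gain is $\Theta(\log^{3/2}n)$. A subtree of the square lattice with equal link weights attains it.

Section II reviews earlier work, and Section III states the model. Section IV gives the threshold and the upper bounds. Section V constructs the extremal formations, and Section VI concludes. Proofs are collected in the Appendix.

## II. Related Work

*Inference by active excitation.* The follow-up work [2] determines how strong an excitation must be to detect neighbors through noise. It concerns the existence of links. The obstruction studied here remains when the topology is known and the observations are exact.

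*Disturbances in consensus networks.* Scaling laws are known for variance and energy gains [3]–[5]. Exponential amplification in asymmetric platoons is also known [6]. The closest problem is that of Boskos and Dimarogonas [7], who give sufficient input bounds for preserving all links of an undirected network. They work in continuous time and allow inputs at every agent, and their admissible input decreases polynomially in $n$. We know of no earlier sharp estimate of the peak stretch caused by one moving source.

*Random walks.* Several tools come from this literature.

- The decay estimate in Lemma 2 is a standard Nash argument [8]. See [9] for Eulerian digraphs, including walks on glued cycles.
- The operator estimate behind Theorem 4 is a discrete-time form of the $L^p$ analyticity of Liskevich and Perelmuter [10]. We derive it from Bonami's inequality [11].
- Trees with concentrated hitting times were constructed by Peres and Sousi [12] and by Norris, Peres and Zhai [13], and were recently used again in [14]. The example in [13] has hitting probability of order at least $\sqrt{\log n}/t$ at one time $t$.

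Our tree adapts that last mechanism. It gives of order $\log^{3/2}n$ starting points disjoint arrival windows within one lattice formation.

## III. Preliminaries and Problem Formulation

Robots $1,\dots,n-1$ are followers and robot $n$ is the leader, with $n\ge3$. The topology matrix $W=[w_{ab}]$ is row-stochastic. A pair $(a,b)$ with $a\ne b$ and $w_{ab}>0$ is a *link*, meaning that $a$ uses the state of $b$. The set of links is $\mathcal E$, and $Q$ is the follower block of $W$.

Vectors are indexed by followers and extended by zero at the leader. The standard basis vectors are $\mathbf e_j$, with $\mathbf e_n=0$. We write $\|\cdot\|_p$ for the $\ell_p$ norm of a row or column vector and for the induced matrix norm.

### A. Formation Control

As in [1], the planar positions obey
$$\mathbf z^a_{k+1}=\sum_b w_{ab}\mathbf z^b_k+\mathbf u^a, \tag{1}$$
where the formation inputs $\mathbf u^a$ are constant.

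**Assumption 1** (Leader and weights). The leader has $w_{nn}=1$, and every follower has a directed path of links to it. All self-weights and link weights are at least a fixed $\underline w\in(0,1/8]$.

The positive constants $c,C$, and those in asymptotic notation, depend only on $\underline w$. They may change from line to line.

The spectral radius of $Q$ is less than one. Hence (1) has a steady pattern $\mathbf z_k^a=k\mathbf v+\mathbf s^a$, and any shape $\{\mathbf s^a\}$ can be obtained by a choice of inputs. Let $\ell_{ab}=\|\mathbf s^a-\mathbf s^b\|_2$ be the steady length of a link.

**Definition 1** (Formation classes). The formation is *balanced* if $Q\mathbf 1=Q^{\mathsf T}\mathbf 1$, and *undirected* if $Q=Q^{\mathsf T}$.

Undirected formations are balanced. In a balanced formation, column $b$ of $Q$ sums to $1-w_{bn}\le1$.

### B. Excitation and Interaction Constraints

**Assumption 2** (Pushes and links). The formation starts in its steady pattern. At each step $k$, a vector $\mathbf p_k$ with $\|\mathbf p_k\|_2\le U$ is added to the update of one follower, called the target. The leader is never pushed. The links are preset, $R_c\ge\max_{\mathcal E}\ell_{ab}$, and $W$ stays unchanged until some link becomes longer than $R_c$. That link is then lost.

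We need no model of the motion after a loss. Formation robots are points and interact only through (1).

### C. Problem of Interest

The inference robot may choose targets and pushes adaptively, and may observe for as long as it likes. We ask which values of $R_c$ it can tell apart.

**Definition 2** (Stretch gains). For a link $(a,b)$, let $\gamma_k^{ab}=(\mathbf e_a-\mathbf e_b)^{\mathsf T}Q^k$ and
$$\Gamma_{ab}=\sum_{k\ge0}\max_j|\gamma^{ab}_k(j)|,\qquad \Gamma^{\rm fix}_{ab}=\max_j\sum_{k\ge0}|\gamma^{ab}_k(j)|.$$
Their maxima over all links are $\Gamma$ and $\Gamma^{\rm fix}$.

The entry $\gamma_k^{ab}(j)$ is the response of the link, at lag $k$, to a unit push on robot $j$. We omit the superscript when the link is clear.

## IV. Limits on Inferring the Interaction Range

### A. The Identifiability Threshold

**Theorem 1** (Threshold). *Under Assumptions 1 and 2, let*
$$R^*=\max_{(a,b)\in\mathcal E}\,(\ell_{ab}+U\Gamma_{ab}).$$

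1. *For every strategy, the observations have the same law for all $R_c\ge R^*$. This holds even if $W$ is known and all robots are observed without noise.*
2. *Suppose $\max_{\mathcal E}\ell_{ab}\le R<R^*$ and $R'>R$. Then some finite push sequence, depending on the formation, causes a link loss when $R_c=R$ and none when $R_c=R'$.*

*For strategies with a single target, both statements hold with $\Gamma_{ab}^{\rm fix}$ in place of $\Gamma_{ab}$.*

*Proof.* See Appendix A.

Consequently, a lower bound on $R_c$ that is valid with probability $1-\delta$ for every $R_c$ exceeds $R^*$ with probability at most $\delta$. If $R^*<R_f$, every estimator has mean absolute error at least $(R_f-R^*)/2$ at one of the values $R_c=R^*$ and $R_c=R_f$. It remains to find how large the gains can be.

### B. Balanced Formations

The first lemma expresses the link response through a bounded vector.

**Lemma 1** (Bounded potential). *In a balanced formation satisfying Assumption 1, each link has a vector $g$ with $\|g\|_\infty\le2/\underline w$ and*
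$$\gamma_k=g^{\mathsf T}(I-Q)Q^k. \tag{2}$$

*Proof.* See Appendix B.

A sum of (2) over consecutive lags telescopes, and $\|Q^k\mathbf e_j\|_1\le1$. Thus a constant push on one robot, held for any length of time, stretches no link by more than $4U/\underline w$. Growth with $n$ requires varying the push or the target.

**Theorem 2** (Balanced upper bound). *Every balanced formation satisfying Assumption 1 has $\Gamma\le C\sqrt n\log n$.*

*Proof.* See Appendix C.

### C. Excitation of a Fixed Target

The energy argument for Theorem 2 gives $\Gamma^{\rm fix}=O(\sqrt n)$. The undisturbed leader forces a smaller exponent. The amplitude of an oscillation must fall to zero on the way to the leader, and a winding argument shows that this drop dissipates energy.

**Theorem 3** (Fixed target). *Every balanced formation satisfying Assumption 1 has $\Gamma^{\rm fix}\le Cn^{8/17}$.*

*Proof.* See Appendix D.

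By linearity, the same order holds for any bounded number of targets. We do not claim that the exponent $8/17$ is sharp.

### D. Undirected Formations

**Theorem 4** (Undirected upper bound). *Every undirected formation satisfying Assumption 1 has $\Gamma\le C\log^{3/2}n$.*

*Proof.* See Appendix E.

## V. Extremal Formations and Tightness Analysis

In both constructions, all links have steady length one and distinct robots are at least one apart in the steady pattern. A push sequence has *bounded speed* if robots pushed at times $k<k'$ are at most $4(k'-k)$ apart in that pattern.

### A. A Balanced Convoy

Let $N=2\lfloor n/4\rfloor$, $d=2\lfloor\sqrt N/2\rfloor$ and $o=(N+d)/2$. The followers form a ring $1,\dots,N$ and a tail $y_1,\dots,y_m$, where $m=n-1-N$. The leader is $y_{m+1}$. Define a Markov chain by the following moves, taking two listed destinations with probability $1/2$ each.

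| From | To |
|---|---|
| ring robot $i\notin\{d,o,N\}$ | $i+1$ |
| $d$ or $N$ | $1$ or $d+1$ |
| $o$ | $o+1$ or $y_1$ |
| $y_1$ | $o+1$ or $y_2$ |
| $y_l$, $2\le l\le m$ | $y_{l-1}$ or $y_{l+1}$ |

The leader is absorbing. Let $W$ be the average of this transition matrix and the identity. The formation is balanced, and its link weights are $1/2$ or $1/4$.

Place robots $d/2+1,\dots,o$ from left to right at height $1$, with unit spacing. Place $o+1,\dots,N,1,\dots,d/2$ directly below them, from right to left at height $0$. Then $1$ lies below $d$, and $N$ lies below $d+1$. The tail continues to the right at height $1/2$, with $o$, $o+1$ and $y_1$ forming an equilateral triangle.

**Theorem 5** (Balanced lower bound). *For all large $n$, a push sequence of bounded speed lengthens a link of the convoy by at least $cU\sqrt n\log n$, unless a link is lost earlier. The convoy has $\Gamma\ge c\sqrt n\log n$ and $\Gamma^{\rm fix}\ge cn^{1/6}$.*

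*Proof.* See Appendix F.

The inference robot follows a wave around the ring and reinforces it. Each of the links $(d,1)$ and $(N,d+1)$ joins robots about $\sqrt n$ steps apart along the wave.

### B. An Undirected Tree

Let $K=s^2$ for a large integer $s$, and let $A=2^{13K}$. A vertical trunk of $K64^K$ followers rises from the leader. For $q=1,\dots,K$, a horizontal spine leaves the trunk at height $q64^K$.

Spine $q$ has $K$ consecutive sections, numbered from the trunk. Section $i$ contains $A2^i$ spine robots. Each is the bottom of a vertical path, or tooth, of $16^q4^{K-i}$ robots including itself.

The teeth have fewer than $64^K$ robots, so the result is a subtree of $\mathbb Z^2$. Its degrees are at most three, and it has at most $2A64^K=2^{19K+1}$ robots. Given $n$, take the largest $s$ with $2^{19s^2+1}\le n$, and put the remaining robots on a path below the leader. Every follower uses each of its tree neighbors with weight $1/8$.

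**Theorem 6** (Undirected lower bound). *For all large $n$, a push sequence of bounded speed lengthens the lowest trunk link by at least $cU\log^{3/2}n$, unless a link is lost earlier. All its pushes have the same direction. The tree has $\Gamma\ge c\log^{3/2}n$.*

*Proof.* See Appendix G.

### C. Extensions and Discussions

Combining the theorems gives the push size needed to expose the range.

**Corollary 1** (Critical push size). *Under Assumptions 1 and 2, let $\Delta=R_c-\max_{\mathcal E}\ell_{ab}>0$. Put $f(n)=\sqrt n\log n$ for balanced formations and $f(n)=\log^{3/2}n$ for undirected ones.*

1. *If $U\le c\Delta/f(n)$, no strategy distinguishes $R_c$ from any larger range, in any formation of the class.*
2. *If $U\ge C\Delta/f(n)$ and $n$ is large, a push sequence of bounded speed causes a link loss in the corresponding formation above.*

**Remark 1** (Unbalanced formations). Without balance, the worst-case gain is $e^{\Theta(n)}$, in line with [6].

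For the upper bound, $\|Q^n\|_\infty\le1-\underline w^n$ gives $\Gamma\le n\underline w^{-n}$. For the lower bound, take a chain with the leader at one end. Each follower gives weight $1/8$ to its neighbor toward the leader and $1/4$ to its other neighbor, if any. Under a constant push on the last robot, the limiting stretch is $8U$ at the last link and doubles at each link toward the leader.

**Remark 2** (Scope). The upper bounds hold for every obstacle-avoidance law whose input is bounded by $U$. If $r$ followers are pushed at each step, the stretch is at most $rU\Gamma$. Initial deviations of size at most $\epsilon$ add at most $2\epsilon$ to any link length.

The lower bounds assume that the inference robot knows the formation and can choose the pushes. They are asymptotic, and their constants have not been optimized.

## VI. Conclusion

Under Assumptions 1 and 2, active excitation reveals the interaction range only up to the longest length that the pushes can impose on a link. The worst-case stretch is of order $U\sqrt n\log n$ for balanced formations and $U\log^{3/2}n$ for undirected ones. In the balanced class, a fixed target falls short by a polynomial factor. Its exact exponent lies between $1/6$ and $8/17$ and remains open. Formations that create new links by proximity would need a separate analysis.

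## Appendix

### A. Proof of Theorem 1

Under the linear dynamics with targets $j_0,j_1,\dots$,
$$\mathbf z_T^a-\mathbf z_T^b=\mathbf s^a-\mathbf s^b+\sum_{k<T}\gamma_k^{ab}(j_{T-1-k})\,\mathbf p_{T-1-k}.$$
Thus no link ever exceeds length $R^*$. Fix the observation noise and the random choices of the strategy. By induction on time, the entire run is the same for every $R_c\ge R^*$. This proves the first statement.

Conversely, let $i_0,\dots,i_{T-1}$ be any followers. At time $T-1-k$, push $i_k$ by $U\operatorname{sgn}\gamma^{ab}_k(i_k)$ times a unit vector along $\mathbf s^a-\mathbf s^b$. Under the linear dynamics, the link length at time $T$ is
$$\ell_{ab}+U\sum_{k<T}|\gamma_k^{ab}(i_k)|. \tag{3}$$

Since $R<R^*$, some choice makes (3) exceed $R$. Scale these pushes by $\theta\in[0,1]$. The supremum of all link lengths over all times is Lipschitz in $\theta$. It is at most $R$ at $\theta=0$ and exceeds $R$ at $\theta=1$. For some $\theta$ it therefore lies in $(R,R']$, which proves the second statement.

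The argument for a single target is identical. ∎

### B. Proof of Lemma 1

For the link $(a,b)$, let $g=(I-Q^{\mathsf T})^{-1}(\mathbf e_a-\mathbf e_b)$. Then (2) holds.

Define auxiliary off-diagonal weights by $\tilde w_{il}=w_{il}$ for $i<n$ and $\tilde w_{nl}=w_{ln}$. At every robot, the incoming and outgoing weights have equal sums. The auxiliary graph is weakly connected, and hence strongly connected.

With $g_n=0$, the equation for $g$ reads
$$\sum_{i\ne l}\tilde w_{il}(g_l-g_i)=\mathbb 1_{\{l=a\}}-\mathbb 1_{\{l=b\}} \tag{4}$$
for every follower $l$. Both sides sum to zero over $l=1,\dots,n$, so (4) also holds at $l=n$.

If $l\ne a$ maximizes $g$, then (4) forces every $i$ with $\tilde w_{il}>0$ to maximize $g$ too. Strong connectivity shows that $a$ is a maximizer. Likewise, $b$ is a minimizer, so $\|g\|_\infty\le g_a-g_b$.

Multiplying (4) by $g_l$ and summing gives
$$g_a-g_b=\tfrac12\sum_{i\ne l}\tilde w_{il}(g_l-g_i)^2\ge\tfrac{\underline w}2(g_a-g_b)^2.$$
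Hence $g_a-g_b\le2/\underline w$. ∎

### C. Proof of Theorem 2

For a complex vector $x$, let $\mathcal D(x)=\sum_{(a,b)\in\mathcal E}|x_a-x_b|^2$. Let $h_k=\max_j\|Q^k\mathbf e_j\|_2^2$.

**Lemma 2** (Energy decay). *In a balanced formation satisfying Assumption 1,*
$$\|x\|_2^2-\|Qx\|_2^2\ge\underline w^2\mathcal D(x),\qquad \mathcal D(x)\ge\|x\|_\infty^2/n, \tag{5}$$
*and $h_k\le Ck^{-1/2}e^{-ck/n^2}$ for $k\ge1$.*

*Proof.* For each follower $a$,
$$\sum_bw_{ab}|x_b|^2-|(Qx)_a|^2=\sum_{b<b'}w_{ab}w_{ab'}|x_b-x_{b'}|^2.$$
Keep only the pairs that contain $a$, and sum over $a$. The columns of $Q$ sum to at most one, which gives the first inequality. The second follows from Cauchy–Schwarz along a simple path from a maximizer of $|x|$ to the leader.

Now let $x=Q^k\mathbf e_j$ and $M=\|x\|_\infty$. Then $x\ge0$ and $\|x\|_1\le1$, so $\|x\|_2^2\le M$. Fewer than $2/M$ entries exceed $M/2$. Along the same path, $x$ therefore drops by at least $M/2$ within $2/M$ links, so $\mathcal D(x)\ge M^3/8$.

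The numbers $\eta_k=\|Q^k\mathbf e_j\|_2^2$ thus satisfy
$$\eta_{k+1}\le\eta_k-c\eta_k^3,\qquad \eta_{k+1}\le(1-c/n^2)\eta_k.$$
The first inequality gives $\eta_{k+1}^{-2}\ge\eta_k^{-2}+2c$. Use it for the first $\lceil k/2\rceil$ steps, and use the second for the rest. ∎

Fix a link. Since $\gamma_k(j)^2\le\mathcal D(Q^k\mathbf e_j)$, telescoping (5) gives
$$\sum_{k\ge t}\gamma_k(j)^2\le Ch_t,\qquad \sum_{k\ge t}\|\gamma_k\|_2^2\le Cnh_t. \tag{6}$$

For $k\ge2t$,
$$|\gamma_k(j)|=|\gamma_{k-t}Q^t\mathbf e_j|\le\|\gamma_{k-t}\|_2\sqrt{h_t}.$$
By Cauchy–Schwarz and (6),
$$\sum_{2t\le k<4t}\|\gamma_k\|_\infty\le\sqrt{h_t}\,\sqrt{2t}\,\sqrt{Cnh_t}\le C\sqrt n\,e^{-ct/n^2}. \tag{7}$$
Summing over $t=1,2,4,\dots$ gives $C\sqrt n\log n$. The lags $k=0,1$ add at most $2$. ∎

### D. Proof of Theorem 3

**Lemma 3** (Resolvent bound). *In a balanced formation satisfying Assumption 1, for $0<|\omega|\le\pi$, every entry of $(e^{\mathrm i\omega}I-Q)^{-1}$ has modulus at most*
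$$C\max\{\sqrt n,\ (n/|\omega|)^{1/3}\}.$$

*Proof.* Let $1/Y$ be the largest modulus in column $j$, and let $y$ be $Y$ times that column. Then $\|y\|_\infty=1$ and $Qy=e^{\mathrm i\omega}y-Y\mathbf e_j$. It follows that $\|y\|_2^2-\|Qy\|_2^2\le2Y$.

Put $E=2Y/\underline w^2$ and $\rho_a=\max_{b:(a,b)\in\mathcal E}|y_a-y_b|$. By (5),
$$\sum_a\rho_a^2\le E,\qquad nE\ge1.$$

Let $m=\lceil10\sqrt{nE}\rceil$ and $\delta=1/(10m)$. If $\sqrt E>\delta/2$, then $E\ge c/\sqrt n$, and the claim follows. We may therefore assume that $\rho_a\le\delta/2$ for every $a$.

*Part 1: Choosing an annulus.* Split $(1/2,1]$ into $m$ intervals of length $5\delta$. Assign follower $a$ to the interval containing $|y_a|$, if there is one.

Fewer than $m/3$ intervals receive more than $3n/m$ followers. Fewer than $m/3$ have $\sum\rho_a^2>3E/m$. Since $m\ge10$, some interval $J$ has a follower set $\mathcal I$ with
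$$j\notin\mathcal I,\qquad |\mathcal I|\le3n/m,\qquad \sum_{a\in\mathcal I}\rho_a^2\le3E/m=30E\delta. \tag{8}$$
In particular, $\sum_{a\in\mathcal I}\rho_a\le3\sqrt{nE}/m\le0.3$.

Let $D_a$ be the closed disc of radius $\rho_a$ about $y_a$. For $a\in\mathcal I$, it subtends an angle of at most $2\pi\rho_a$ at the origin. Some ray from the origin therefore misses all these discs. Let $\vartheta$ be a branch of the argument cut along that ray, with $|\vartheta|\le2\pi$.

*Part 2: Comparing rotation with dissipation.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on the middle fifth of $J$ and vanishes outside its middle three fifths. We can require $|\chi'|\le C/\delta$ and $|\chi''|\le C/\delta^2$. Put $\Phi(\zeta)=\vartheta(\zeta)\chi(|\zeta|)$.

For $a\in\mathcal I$, the Hessian of $\Phi$ on $D_a$ has norm at most $C/\delta^2$. This disc contains every $y_b$ with $w_{ab}>0$. It also contains their weighted mean, which is $e^{\mathrm i\omega}y_a$ because $a\ne j$. Since $\vartheta$ varies by less than $\pi$ on the disc,
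$$\Phi(e^{\mathrm i\omega}y_a)=\Phi(y_a)+\omega\chi(|y_a|).$$
Taylor expansion about the mean gives
$$\Big|\sum_bw_{ab}\Phi(y_b)-\Phi(y_a)-\omega\chi(|y_a|)\Big|\le C\rho_a^2/\delta^2. \tag{9}$$
For $a\notin\mathcal I$, the left side is zero, because $\chi(|\cdot|)$ vanishes on $D_a$.

Sum the expression inside the absolute value over all followers. By balance, its first two terms sum to $-\sum_bw_{bn}\Phi(y_b)$. This is zero, since $w_{bn}>0$ implies $|y_b|\le\rho_b<1/2$.

Let $m_0$ count the followers whose modulus lies in the middle fifth of $J$. Then (8) and (9) give
$$|\omega|m_0\le CE/\delta.$$

*Part 3: Using the leader.* Follow a simple path from a follower with $|y_a|=1$ to the leader. The modulus falls to zero in steps of size at most $\delta/2$. The steps that start in the middle fifth of $J$ therefore have total length at least $\delta/2$.

By Cauchy–Schwarz and (8), $\delta^2/4\le30m_0E\delta$. Hence $m_0\ge c\delta/E$, and
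$$|\omega|\le CE^2/\delta^2\le CnE^3.$$
This gives $1/Y\le C(n/|\omega|)^{1/3}$. ∎

We now pass to the time domain. Put
$$\mu(\omega)=\min\{n^{-3/2},\ |\omega|^{1/3}n^{-4/3}\}.$$
Lemma 3 gives $\|(e^{\mathrm i\omega}I-Q)^{-1}\|_1\le C/\mu(\omega)$. By a Neumann series, twice this bound holds at $re^{\mathrm i\omega}$ whenever $1-c\mu(\omega)\le r\le1$.

Since $Q$ has spectral radius less than one, the closed curve $z(\omega)=(1-c\mu(\omega))e^{\mathrm i\omega}$ encloses its spectrum. Almost everywhere on this curve,
$$|1-z|\le|\omega|+\mu,\qquad |z'|\le1+\mu/|\omega|.$$
Cauchy's integral formula yields
$$\|(I-Q)Q^k\|_1\le C\int_0^\pi\Big(1+\frac\omega\mu\Big)^2\frac\mu\omega\,e^{-ck\mu}\,d\omega.$$

For $\omega\le n^{-1/2}$, substitute $\omega=n^4\mu^3$. That part of the integral is at most $3\int_0^\infty(1+n^4\mu^2)^2e^{-ck\mu}d\mu$. On the remaining part, $\mu=n^{-3/2}$. Lemma 1 now gives, for $k\ge1$,
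$$|\gamma_k(j)|\le C\Big(\frac1k+\frac{n^8}{k^5}+n^{3/2}e^{-ck/n^{3/2}}\Big). \tag{10}$$

From (6) and Cauchy–Schwarz, we also have
$$\sum_{t\le k<2t}|\gamma_k(j)|\le Ct^{1/4}e^{-ct/n^2}. \tag{11}$$

Take $T=n^{32/17}$. By (11), the lags $k<T$ contribute $O(T^{1/4})$, and the lags $k\ge n^3$ contribute $O(1)$. By (10), the remaining lags contribute $O(\log n+n^8/T^4)$. Both $T^{1/4}$ and $n^8/T^4$ equal $n^{8/17}$. ∎

### E. Proof of Theorem 4

Bonami's two-point inequality [11] states that, for real $\alpha,\beta$ and $p\ge2$,
$$\Big(\frac{|\alpha+\beta|^p+|\alpha-\beta|^p}2\Big)^{1/p}\le\big(\alpha^2+(p-1)\beta^2\big)^{1/2}.$$
It extends to complex $\alpha,\beta$, with moduli on the right. Indeed, for fixed moduli, convexity makes the left side largest when the two numbers have the same argument.

Also, $(|\alpha|^2+|\beta|^2)^{1/2}$ is the quadratic mean of $|\alpha\pm\beta|$, so it is at most their $p$-mean. Hence, for complex $\eta$ with $|\eta|\le p^{-1/2}$,
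$$|\alpha+\eta\beta|^p+|\alpha-\eta\beta|^p\le|\alpha+\beta|^p+|\alpha-\beta|^p. \tag{12}$$

Write $Q=\underline wI+(1-\underline w)P$, where $P$ is symmetric and substochastic. Let $T_\eta=\frac{1+\eta}2I+\frac{1-\eta}2P$. For $|\eta|\le p^{-1/2}$, Jensen's inequality gives
$$|(T_\eta x)_a|^p\le\sum_bP_{ab}\Big|\frac{x_a+x_b}2+\eta\,\frac{x_a-x_b}2\Big|^p+\Big(1-\sum_bP_{ab}\Big)|x_a|^p.$$
Sum over $a$, pair the terms $(a,b)$ and $(b,a)$, and apply (12). This shows that $\|T_\eta\|_p\le1$.

Since also $\|P\|_p\le1$, the convex combination
$$2\underline wT_\eta+(1-2\underline w)P=Q+\frac{\underline w\eta}{1-\underline w}(I-Q)$$
is a contraction on $\ell_p$. Thus $\|(Q+\zeta(I-Q))^{k+1}\|_p\le1$ for $|\zeta|\le\underline w/\sqrt p$. Cauchy's estimate for the derivative at $\zeta=0$ gives
$$\|Q^k(I-Q)\|_p\le\frac{\sqrt p}{\underline w(k+1)}.$$

By symmetry and Lemma 1, $\gamma_k^{\mathsf T}=Q^k(I-Q)g$. Take $p=2\ln n$, so that $\|g\|_p\le C$. Then
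$$\|\gamma_k\|_\infty\le C\sqrt{\log n}/(k+1).$$
Sum this over $k<n^3$. By (7), the later lags contribute $O(1)$. ∎

### F. Proof of Theorem 5

Let $X_t$ be the chain of Section V-A, started at robot $1$. Let $P$ be the follower block of its transition matrix, so that $Q=(I+P)/2$.

After $d$ steps, the chain is at $1$ or $d+1$ with equal probabilities. Therefore
$$\nu_k:=\gamma_k^{d,1}-\gamma_k^{d,d+1}=(\mathbf e_{d+1}-\mathbf e_1)^{\mathsf T}Q^k=2\mathbf e_1^{\mathsf T}Q^k(P^d-I). \tag{13}$$
Throughout the proof, $N$ is large and
$$N\le k\le k_1:=(N/240)^{4/3}.$$

*Part 1: The chain keeps its phase.* Put $\psi(i)=i$ on the ring and $\psi(y_l)=o$ on the tail. Then
$$\psi(X_t)\equiv1+t-\lambda_t\pmod N,$$
where the delay $\lambda_t$ starts at zero and changes only as follows:

- by $+d$ on a move $d\to1$;
- by $-d$ on a move $N\to d+1$;
- by $+1$ on each move that ends in the tail.

For the moment, make the tail infinite, and cut the trajectory into laps at its visits to $N$. Each lap lasts at least $N/2$ steps. Hence at most $L=\lfloor5k/N\rfloor$ laps begin by time $2k$.

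The first two kinds of move contribute $d(G_l-1)$ in lap $l$, plus an extra $d$ in the first lap. Here the $G_l$ are independent geometric variables on $\{0,1,\dots\}$, with mean $1$ and variance $2$. Within each lap, this part of the delay is monotone. Since $2d^2L\le10k$, Kolmogorov's inequality gives
$$\Pr\Big\{\max_{l\le L}\Big|\sum_{i\le l}d(G_i-1)\Big|>13\sqrt k\Big\}\le\frac{10}{169}<\frac1{16}.$$

Each lap contains at most one tail excursion. Its duration $\tau$ is the time that simple random walk takes from $1$ to $0$. Thus, for integers $t\ge1$,
$$\Pr\{\tau>t\}=2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}.$$
It follows that $\mathbb E\min\{\tau,\sqrt k\}\le3k^{1/4}$. By Markov's inequality, the total tail time in $L$ laps reaches $\sqrt k$ with probability at most
$$3Lk^{-1/4}\le15k^{3/4}/N\le1/16.$$

So, with probability at least $7/8$, for all $t\le2k$ we have $|\lambda_t|\le15\sqrt k$ and tail depth less than $\sqrt k$. As $\sqrt k<m$, the same holds for the finite tail.

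*Part 2: Locating the response.* Consider the ring robots and the tail robots of depth less than $\sqrt k$. Let $\mathcal S_\sigma$ consist of those whose phase $\psi$ is within $17\sqrt k$ of $1+k/2+\sigma$ modulo $N$.

The row vector $\mathbf e_1^{\mathsf T}Q^kP^\sigma$ is the law of $X_{B+\sigma}$ on the followers, where $B$ is an independent $\mathrm{Bin}(k,1/2)$ variable. Chebyshev's inequality gives $|B-k/2|\le2\sqrt k$ with probability at least $15/16$. For $0\le\sigma\le k$, this law therefore gives $\mathcal S_\sigma$ mass at least $3/4$.

Since $d\le\sqrt k$, there is an integer $r$ with $34\sqrt k<rd\le35\sqrt k$. For large $N$ we have $rd\le N/2$, so $\mathcal S_0$ and $\mathcal S_{rd}$ are disjoint. By (13),
$$\frac12\le\mathbf e_1^{\mathsf T}Q^k(I-P^{rd})\mathbf 1_{\mathcal S_0}=-\frac12\,\nu_k\sum_{l<r}P^{ld}\mathbf 1_{\mathcal S_0}.$$
The last sum is a vector with entries in $[0,r]$. It vanishes at distance more than $35\sqrt k$ from $\mathcal S_0$, because links have unit length.

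Let $a_k$ be the ring robot congruent to $1+\lfloor k/2\rfloor$ modulo $N$. The set $\mathcal S_0$ lies within distance $19\sqrt k$ of $a_k$. Hence
$$\sum_{j:\ \|\mathbf s^j-\mathbf s^{a_k}\|_2\le54\sqrt k}|\nu_k(j)|\ge\frac1r\ge\frac d{35\sqrt k}. \tag{14}$$

*Part 3: Choosing the targets.* Draw $\xi$ uniformly from $[-55,55]$, and independently draw a height uniformly from $\{0,1/2,1\}$. For lag $k$, take the point at that height whose abscissa is that of $a_k$ plus $\xi\sqrt k$. Clip the abscissa to the horizontal extent of the followers, and let $i_k$ be a nearest follower.

The point moves by at most $2$ between consecutive lags, and it is always within distance $1$ of a follower. Thus the targets have bounded speed.

A follower is selected whenever the point is within distance less than $1/2$ of it. Each robot in (14) is therefore selected with probability at least $1/(330\sqrt k)$. It follows that
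$$\mathbb E\sum_{N\le k\le k_1}|\nu_k(i_k)|\ge cd\sum_{N\le k\le k_1}\frac1k\ge c\sqrt n\log n.$$

Fix an outcome that attains this bound. By (13), one of the links $(d,1)$ and $(d,d+1)$ accounts for at least half of it. Apply (3), with zero pushes at the other lags. This proves the first claim and the bound on $\Gamma$.

Finally, sum (14) over $k$ and average over $j$. This gives
$$2\Gamma^{\rm fix}\ge\frac1n\sum_{N\le k\le k_1}\frac d{35\sqrt k}\ge cn^{1/6}.\qquad∎$$

### G. Proof of Theorem 6

Root the tree at the leader, and consider the random walk with transition matrix $W$. Let $\tau$ be its hitting time of the leader, and let $a$ be the lowest trunk follower. For $j$ above the leader, symmetry gives
$$\gamma_k^{an}(j)=(Q^k)_{ja}=8\Pr\nolimits_j\{\tau=k+1\}. \tag{15}$$
We will find many starting robots whose arrival times fall in disjoint windows.

We use the standard Green function of a tree. Stop the walk from $v$ at an ancestor $v'$. The expected number of earlier visits to $u$ is $8$ times the number of edges shared by the paths from $u$ and $v$ to $v'$. In particular, the mean time from $v$ to its parent is $8$ times the size of the subtree of $v$.

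*Part 1: Crossing one section.* Fix spine $q$. Including its teeth, section $i$ has $V_i=A16^q4^K2^{-i}$ robots. Put
$$\theta_q=8A^216^q4^K,$$
so that $8A2^iV_i=\theta_q$ for every $i$.

Let $v_{q,i}$ be the outermost spine robot of section $i$, and let $v_{q,0}$ be the trunk robot where the spine starts. Let $S_i$ be the passage time from $v_{q,i}$ to $v_{q,i-1}$.

The subtrees of the $A2^i$ spine robots in section $i$ have size at most $2V_i$ and average size at least $V_i/2$. Hence
$$\theta_q/2\le\mathbb ES_i\le2\theta_q. \tag{16}$$

During this passage, the expected time spent in section $i+l$ is at most $8A2^iV_{i+l}=2^{-l}\theta_q$. A tooth has at most $A$ robots, so descending it takes mean time at most $8A^2\le\theta_q$. By (16), the mean time from any robot of section $i+l$ to $v_{q,i-1}$ is at most $(2l+3)\theta_q$.

The inequality $S_i^2\le2\sum_{0\le t<S_i}(S_i-t)$ and the Markov property now give
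$$\mathbb ES_i^2\le2\theta_q^2\sum_{l\ge0}2^{-l}(2l+3)=20\theta_q^2. \tag{17}$$

*Part 2: Arrival windows.* From $v_{q,i}$, the time $\tau$ is the independent sum $S_0+S_1+\dots+S_i$. Here $S_0$ is the time from $v_{q,0}$ to the leader, and
$$\mathbb ES_0\le8\cdot K64^K\cdot2A64^K\le8A^2\le\theta_q.$$

Let $\mu_{q,i}=\sum_{l=1}^i\mathbb ES_l$. By (17) and Chebyshev's inequality, $S_1+\dots+S_i$ differs from $\mu_{q,i}$ by more than $13s\theta_q$ with probability at most $20/169$. By Markov's inequality, $S_0>s\theta_q$ with probability at most $1/s$. For large $s$, the window
$$J_{q,i}=[\mu_{q,i}-14s\theta_q,\ \mu_{q,i}+14s\theta_q]$$
therefore contains $\tau$ with probability at least $3/4$.

*Part 3: Combining the windows.* On each spine, keep the indices $i\in[K/2,K]$ that are multiples of $60s$. There are at least $\lfloor s/120\rfloor$ of them. By (16), their windows are separated by at least $2s\theta_q$.

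For $s\ge280$, these windows lie in $[K\theta_q/5,\,3K\theta_q]$. Since $\theta_{q+1}=16\theta_q$, windows from different spines are also disjoint. All gaps exceed $A^2$, which exceeds the diameter of the tree above the leader.

At every lag $k$ with $k+1\in J_{q,i}$, push $v_{q,i}$ upward by $U$. Apply no push at other lags. The gaps ensure bounded speed. By (3) and (15), the resulting stretch is at least
$$8U\cdot\tfrac34\cdot K\lfloor s/120\rfloor\ge cUs^3.$$
Since $s^2=\Theta(\log n)$, the theorem follows. ∎
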